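# Recovery rates at every template in the Shape Invariant Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ randomly shifted copies of an unknown template $f^0$ in white noise of fixed level, and the law $g^0$ of the shifts is also unknown. Bontemps and Gadat obtained logarithmic rates for $f^0$ and $g^0$, and conjectured a polynomial posterior contraction rate for the template modulo translations.

We determine the optimal rates at *every* template, up to replacing $n$ by a power of $n$, whenever $g^0$ has a positive Sobolev density. A single posterior distribution attains them. They do not depend on $g^0$, and are explicit functions of the additive relations between the frequencies of $f^0$. This gives a necessary and sufficient condition for the conjecture. It holds when some derivative of $f^0$ has bounded variation and a jump, and it fails on a dense set of smooth templates. For a lacunary series with frequencies $\lfloor\alpha^j\rfloor$, it holds exactly when $\alpha$ is an algebraic integer. The stability result for $g^0$ extends to compact Lie groups.

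## 1. Introduction

The Shape Invariant Model (SIM) describes noisy curves which differ from a common template by random translations. It is the simplest deformable template model, and under the name of multi-reference alignment it serves as a model problem for cryo-electron microscopy. At a fixed noise level the individual shifts cannot be estimated consistently, so the template has to be recovered from a mixture.

When the shift law is known, Bigot and Gadat [6] showed that this is a deconvolution problem, whose difficulty is set by the Fourier decay of that law. Bontemps and Gadat [8] considered the case where both objects are unknown. Their posterior distribution contracts polynomially around the law of the observations, but their rates for the template and the shift law are logarithmic. They conjectured a polynomial rate in the Fréchet distance, which compares templates modulo translation. They also asked how Fréchet and Hellinger neighbourhoods are related [8, Sections 2.4.4 and 5].

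Most later work concerns band-limited templates. Bandeira, Niles-Weed and Rigollet [5] compared divergences with moments, and found that templates with special Fourier supports drive the worst case in high noise. If no Fourier coefficient vanishes, three moments suffice [15], and two suffice for aperiodic shift laws [1]. Dou, Fan and Zhou [11] obtained minimax rates for $K$ coefficients of order $k^{-\beta}$ with $\beta<1/2$. Other groups are studied in [4] and [14]. In infinite dimension, Al-Ghattas, Little, Sanz-Alonso and Sweeney [3] obtained polynomial rates on $\mathbb R^d$ for compactly supported templates and shifts, under conditions on the Fourier transform of the template.

We impose no lower bound on the Fourier coefficients beyond the normalisation $\theta_1>0$ of [8], and ask for the rate at each template. It is classical that moments reveal the sums of phases along the additive relations between frequencies [2]. We give each relation a cost. The phase at frequency $k$ turns out to be estimable exactly when the identity $k=1+\dots+1$ can be derived from relations whose total cost is at most a power of $n$. The main point is the converse: if there is no such derivation, we modify the template and the shift law together without noticeably changing the observations.

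Section 2 presents the model and the results. Section 3 establishes the rates. Section 4 characterises the polynomial cases and treats the examples, and Section 5 deals with compact Lie groups. We end with some open questions. Technical lemmas are proved in the Appendix.

## 2. Model, notations and main results

### 2.1 Statistical settings

**Shape Invariant Model.** We observe
$$dY_j(x)=f^0(x-\tau_j)\,dx+dW_j(x),\qquad x\in\mathbb R/\mathbb Z,\quad j=1,\dots,n.$$
The shifts $\tau_j$ have law $g^0$, the $W_j$ are standard complex Brownian motions, and all these variables are independent. We write $\mathbb P_{f,g}$ for the law of one curve, $\theta_k$ for the Fourier coefficients of $f$, and $\hat g(k)=\int e^{-2\pi ik\tau}dg(\tau)$. Under $\mathbb P_{f,g}$ the curve has coefficients
$$y_k=\theta_ke^{-2\pi ik\tau}+\xi_k,\qquad \xi_k\ \text{i.i.d. }\mathcal N_{\mathbb C}(0,1).$$
The Hellinger distance is $d_H(P,Q)=\|\sqrt p-\sqrt q\|_2$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive constants that do not depend on the asymptotic parameters.

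**Functional setting.** Fix $R,A>0$ and $\nu>1/2$. Let $\mathfrak M$ be the set of all probability measures on the circle, and let
$$\mathcal F=\Big\{f:\ \theta_1>0,\ \sum_k(1+k^2)|\theta_k|^2\le R^2\Big\},\qquad
\mathfrak M_\nu=\Big\{g\in\mathfrak M:\ \sum_k|k|^{2\nu}|\hat g(k)|^2<A^2\Big\}.$$
Each $g\in\mathfrak M_\nu$ has a continuous density. We call $g$ *regular* if this density is everywhere positive.

**Fréchet distance.** Let $d_F(f,f^0)=\min_\tau\|f-f^0(\cdot-\tau)\|$, where $\|\cdot\|$ is the $L^2$ norm. We will use the inequality
$$|u-1|\le|1-r|+|ru-1|\le2|ru-1|\qquad(|u|=1,\ r\ge0).\tag{2.1}$$
Let $f,f^0\in\mathcal F$. Applied to the first coefficient, (2.1) shows that the optimal $\tau$ satisfies $|e^{2\pi i\tau}-1|\le2d_F(f,f^0)/\theta^0_1$. Since $|u^k-1|\le|k||u-1|$, we get
$$d_F(f,f^0)\le\|f-f^0\|\le(1+2R/\theta_1^0)\,d_F(f,f^0).\tag{2.2}$$
Thus the change of distance cannot by itself improve a rate, and the question is which templates admit a polynomial one.

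**Moduli of continuity.** As in [10] and [9], we measure the difficulty at $(f^0,g^0)$ by
$$\omega_{\rm shape}(\epsilon)=\sup\{d_F(f,f^0):\ f\in\mathcal F,\ g\in\mathfrak M,\ d_H(\mathbb P_{f,g},\mathbb P_{f^0,g^0})\le\epsilon\},$$
$$\omega_{\rm law}(\epsilon)=\sup\{\|g-g^0\|:\ f\in\mathcal F,\ g\in\mathfrak M_\nu,\ d_H(\mathbb P_{f,g},\mathbb P_{f^0,g^0})\le\epsilon\}.$$

### 2.2 Notations on words and relations

Let $S=\{k\in\mathbb Z:\theta^0_k\ne0\}$ and $a_k=\min(|\theta_k^0|,1/2)$. Note that $|k|\le R/a_k$ on $S$, and that $\sum_ka_k\le2R$.

A *word* is a finitely supported vector $m\in\mathbb Z^S$. Its *letters* are the $k$ with $m_k\neq0$, and $e_k$ denotes the unit vector. The *length*, *value* and *cost* of $m$ are
$$|m|=\sum_k|m_k|,\qquad v(m)=\sum_kk\,m_k,\qquad \kappa(m)=|m|!\prod_ka_k^{-|m_k|}.$$
A *relation* is a word of value zero. Define
$$\Gamma(k)=\min\{\kappa(m):v(m)=k\},\qquad k\in\mathbb Z,$$
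$$\Delta(k)=\min\Big\{\sum_{i}\kappa(m^i):\ m^1,m^2,\dots\text{ are relations with }\sum_im^i=e_k-ke_1\Big\},\qquad k\in S.$$
So $\Gamma(k)$ is the cost of reaching $k$. The quantity $\Delta(k)$ is the cost of a *derivation* of $k=1+\dots+1$, and is a weighted abelian analogue of the Dehn function of a group presentation. For instance, if $S=\{1,k\}$ with $k\geq 2$, then $\Delta(k)=(k+1)!\,a_1^{-k}a_k^{-1}$. If the intermediate frequencies are present, one can instead add up the short relations $e_j-e_{j-1}-e_1$.

For $t\ge1$, set
$$E(t)=\Big(\sum_{k\in S:\ \Delta(k)>t}|\theta_k^0|^2\Big)^{1/2},\qquad \rho(t)=E(t)+\frac1t,\qquad L(t)=\min\{k\ge1:\Gamma(k)>t\}.$$
These functions depend only on the moduli $|\theta^0_k|$.

Let $\Theta$ be the compact group of all $\phi\in(\mathbb R/2\pi\mathbb Z)^S$ with $\phi_1=0$. For $\phi\in\Theta$, the template $f^\phi\in\mathcal F$ has coefficients $\theta_k^0e^{i\phi_k}$.

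### 2.3 Bayesian prior

Let $\mathfrak G$ be $\mathfrak M$ or $\mathfrak M_\nu$, and let $d_W$ be the Wasserstein distance of order one. A prior $\Pi$ on $\mathcal F\times\mathfrak G$ is *thick* if there are $\beta,\delta_0>0$ such that
$$\Pi\big(\|f-f'\|\le\delta,\ d_W(g,g')\le\delta\big)\ge\exp(-\delta^{-\beta})\qquad\text{for all }(f',g')\in\mathcal F\times\mathfrak G,\ \delta\le\delta_0.$$
Both factors have metric entropy $O(\delta^{-2})$. A thick prior is therefore obtained by mixing, with weights $2^{-j}$, the uniform laws on minimal $2^{-j}$-nets. On the factor $\mathfrak M$ one may also use the Dirichlet process of [8], by Lemma 6.1 of [12].

### 2.4 Main results

#### 2.4.1 Stability and posterior contraction at every template

**Theorem 2.1.** *There is an exponent $b$, depending only on $\nu$, such that the following holds for every $f^0\in\mathcal F$.*

*i) For all $g^0\in\mathfrak M$ and $\epsilon\le1$,*
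$$\omega_{\rm shape}(\epsilon)\le C\rho(\epsilon^{-1/3}).$$
*If $g^0\in\mathfrak M_\nu$ and $\epsilon\le a_1^b$, then also*
$$\omega_{\rm law}(\epsilon)\le CL(\epsilon^{-1/b})^{-\nu}.$$
*The constant $C$ depends only on $R,A,\nu$.*

*ii) If $g^0$ is regular, then for some $c>0$ and all small $\epsilon$,*
$$\omega_{\rm shape}(\epsilon)\ge c\,\rho(\epsilon^{-b}),\qquad \omega_{\rm law}(\epsilon)\ge c\,L(\epsilon^{-b})^{-\nu}.$$
*Both bounds are attained by pairs in $\mathcal F\times\mathfrak M_\nu$, the second with $f=f^0$.*

**Theorem 2.2.** *i) Let $\Pi$ be thick. There are $c,C>0$ such that, uniformly over $(f^0,g^0)\in\mathcal F\times\mathfrak G$,*
$$\mathbb E_{f^0,g^0}\,\Pi\big(\|f-f^0\|>C\rho(n^c)\mid Y_1,\dots,Y_n\big)\longrightarrow0.$$
*If $\mathfrak G=\mathfrak M_\nu$, then at each $(f^0,g^0)$ the posterior also contracts around $g^0$ in $L^2$ at the rate $L(n^c)^{-\nu}$.*

*ii) Let $g^0$ be regular. There is $c>0$ such that, for all large $n$, some $(f^1,g^1)\in\mathcal F\times\mathfrak M_\nu$ satisfies*
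$$\inf_{\tilde f}\ \max_{i=0,1}\ \mathbb P^{\otimes n}_{f^i,g^i}\big(d_F(\tilde f,f^i)\ge c\,\rho(n^b)\big)\ge\tfrac13,$$
*where the infimum is over all estimators. The same holds for the shift law with the rate $L(n^b)^{-\nu}$, even if $f^0$ is known.*

The optimal rates are thus $\rho(n)$ and $L(n)^{-\nu}$, up to replacing $n$ by a power of $n$. This determines logarithmic rates up to constant factors. It also decides whether a rate is polynomial, but it does not give the exponent.

In contrast with [6], the Fourier decay of a regular $g^0$ plays no role. In particular, the lower bound on $|\hat g^0(k)|$ assumed in [8] is not needed.

#### 2.4.2 Polynomial rates

We call $f^0$

- *derivable* if $\Delta(k)\le a_k^{-B}$ for some $B$ and all $k\in S$;
- *accessible* if $\Gamma(k)\le(2k)^B$ for some $B$ and all $k\ge1$.

The next theorem settles the conjecture of [8]. Estimators may be randomised, and convergence is in probability.

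**Theorem 2.3.** *For $f^0\in\mathcal F$, the following are equivalent.*

*i) $f^0$ is derivable.*

*ii) There are $c,C>0$ such that $d_F(f,f^0)\le C\,d_H(\mathbb P_{f,g},\mathbb P_{f^0,g^0})^c$ for all $f\in\mathcal F$ and $g,g^0\in\mathfrak M$.*

*iii) The posterior of any thick prior on $\mathcal F\times\mathfrak M$ contracts polynomially in $d_F$ at every $(f^\phi,g^0)$ with $\phi\in\Theta$ and $g^0\in\mathfrak M$.*

*iv) Under uniform shifts, some estimator converges polynomially in $d_F$ at $f^\phi$, for all $\phi$ in a set of positive Haar measure.*

So there are only two possibilities for a given power spectrum. Either the posterior converges polynomially for all phases and all shift laws, or, under uniform shifts, every procedure fails to do so for almost all phases.

Derivability can be destroyed by a small smooth perturbation. The next theorem says exactly when it cannot. A *smooth neighbourhood* of $f^0$ is a set $\{f\in\mathcal F:|\theta_k-\theta^0_k|\le\eta(1+|k|)^{-p}\text{ for all }k\}$ with $\eta,p>0$.

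**Theorem 2.4.** *Let $f^0\in\mathcal F$ satisfy $\sum(1+k^2)|\theta^0_k|^2<R^2$, and let $g^0$ be regular. The following are equivalent.*

*i) $f^0$ is accessible.*

*ii) $\omega_{\rm law}(\epsilon)\lesssim\epsilon^c$ for some $c>0$.*

*iii) Every template in some smooth neighbourhood of $f^0$ is derivable.*

*If they hold, the polynomial contraction around the template is uniform over such a neighbourhood and over all shift laws. If they fail, every smooth neighbourhood contains a non-derivable $f$ with $f-f^0\in C^\infty$.*

#### 2.4.3 Examples

In the examples, $R$ is taken large enough for the template to belong to $\mathcal F$.

**Proposition 2.1.** *For regular $g^0$, the optimal rates in the sense of Theorem 2.2 are as follows.*

| Template | Rate for $f^0$ | Rate for $g^0$ |
|---|---|---|
| (a) a trigonometric polynomial | polynomial | $(\log\log n/\log n)^\nu$ |
| (b) $\log(1/a_k)\asymp\lvert k\rvert^\gamma$ for $k\ne0$, with $0<\gamma\le1$ | polynomial | $(\log n)^{-\nu/\gamma}$ |
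| (c) some derivative has bounded variation and a jump | polynomial | polynomial |
| (d) any template plus $\sum_{k\ge2}k^{-\gamma}Z_ke^{2\pi ikx}$, with $\gamma>3/2$ and $Z_k$ i.i.d. $\mathcal N_{\mathbb C}(0,1)$ (almost surely) | polynomial | polynomial |
| (e) $\sum_{j\ge1}j^{-3}e^{2\pi ij^2x}$ | polynomial | polynomial |

*No $C^\infty$ template is accessible. Hence the conjecture fails on a dense set of $C^\infty$ templates.*

The last example shows that the answer depends on arithmetic and not only on smoothness.

**Theorem 2.5.** *Let $\alpha\ge2$. The template*
$$f_\alpha(x)=\sum_{j\ge0}\alpha^{-2j-1}e^{2\pi i\lfloor\alpha^j\rfloor x}$$
*is derivable if and only if $\alpha$ is an algebraic integer. It is never accessible.*

The conjecture is therefore true for $\alpha=2$ and $\alpha=1+\sqrt2$, and false for $\alpha=5/2$ and $\alpha=e$.

#### 2.4.4 Compact Lie groups

Let $G\subset O(p)$ be a compact Lie group of dimension $d\ge1$, with Haar probability $d\tau$. Let it act continuously by linear isometries on a separable real Hilbert space $H$. We observe $Y_j=\tau_jf+\xi_j$, where $\tau_j$ has density $g\in L^2(G)$ and $\xi_j$ is an independent standard white noise on $H$. For $\gamma\in G$, replacing $f$ by $\gamma f$ and $\tau_j$ by $\tau_j\gamma^{-1}$ gives an *equivalent* pair.

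Let $\pi_1(\tau)=1\oplus\tau$ act on $\mathbb R^{p+1}$, and let $\pi_\ell=\pi_1^{\otimes\ell}$. The matrix coefficients of $\pi_\ell$ span the space $V_\ell$ of polynomials of degree at most $\ell$ on $G$. Since $G$ is a real algebraic set of dimension $d$, we have $\dim V_\ell\lesssim\ell^d$. Let $H_\ell$ be the closed span of the irreducible subspaces of $H$ that occur in $\pi_\ell$.

Fix $s>0$ and $\nu\ge d/2$. A pair $(f,g)$ is *admissible* if
$$\|f\|\le R,\qquad \operatorname{dist}(f,H_\ell)\le R\ell^{-s},\qquad\operatorname{dist}(g,V_\ell)\le A\ell^{-\nu}\qquad(\ell\ge1).$$
Let $\lambda_\ell$ be the smallest eigenvalue of the symmetric matrix
$$K_\ell=\int_Ge^{\langle f^0,\tau f^0\rangle}\pi_\ell(\tau)\,d\tau,$$
and let $L_G(t)=\min\{\ell\ge1:\lambda_\ell<1/t\}$.

**Theorem 2.6.** *Let $(f^0,g^0)$ be admissible, and assume that $f^0$ has trivial stabiliser. There is $b=b(d,s,\nu)$ such that the following holds for all small $\epsilon$.*

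*i) Every admissible pair with $d_H(\mathbb P_{f,g},\mathbb P_{f^0,g^0})\le\epsilon$ is equivalent to a pair satisfying*
$$\|f-f^0\|\lesssim L_G(\epsilon^{-1/b})^{-s},\qquad\|g-g^0\|\lesssim L_G(\epsilon^{-1/b})^{-\nu}.$$

*ii) If $g^0=1$, some admissible pair $(f^0,g)$ satisfies $d_H(\mathbb P_{f^0,g},\mathbb P_{f^0,1})\le\epsilon$ and $\|g-1\|\gtrsim L_G(\epsilon^{-b})^{-\nu}$.*

In particular, if the linear problem of finding $g$ with a known template is Hölder stable, so is the nonlinear problem of finding both objects.

## 3. Proof of Theorem 2.1 and Theorem 2.2

We first collect some estimates on costs. The upper bounds then follow by comparing moments, and the lower bounds by perturbing phases. We take $b=\max(343,11+\nu)$, with no attempt at optimisation. The three lemmas of this section are proved in the Appendix.

### 3.1 Estimates on costs

Let $I_r$ be the modified Bessel function, and set $w(m)=\prod_{k\in S}I_{|m_k|}(2|\theta_k^0|^2)$.

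**Lemma 3.1.** *The following hold for $t\geq 1$, with $C$ depending only on $R$.*

*i) $2^{|m|}\le\kappa(m)$ and $\kappa(m+m'+m'')\le\big(\kappa(m)\kappa(m')\kappa(m'')\big)^3$.*

*ii) At most $Ct$ words have cost at most $t$, so that $L(t)\le Ct$. If $\sum_ka_k^\eta<\infty$ for some $\eta>0$, then $L(t)=O(t^\eta)$.*

*iii) $\sum_mw(m)\le C$ and $\sum_{\kappa(m)>t}w(m)\le Ct^{-1/2}$.*

**Lemma 3.2.** *For all $\phi\in\Theta$ and $g,g^0\in\mathfrak M$,*
$$d_H(\mathbb P_{f^0,g^0},\mathbb P_{f^\phi,g})^4\le\sum_mw(m)\,\big|\hat g^0(v(m))-e^{i\langle m,\phi\rangle}\hat g(v(m))\big|^2.$$

**Remark 3.1.** After normalisation, $k\mapsto\sum_{v(m)=k}w(m)$ is the law at time one of the random walk that jumps by $j$ and by $-j$ at rate $|\theta_j^0|^2$. The nearest-neighbour walk of [8, Appendix D] corresponds to keeping only the first frequency.

### 3.2 Upper bounds

Assume that $d_H(\mathbb P_{f,g},\mathbb P_{f^0,g^0})\le\epsilon\le1$, and write $\mathbb E,\mathbb E_0$ for the two expectations. In this subsection constants depend only on $R,A,\nu$. By the Cauchy–Schwarz inequality, every statistic $U$ satisfies
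$$|\mathbb EU-\mathbb E_0U|\le\epsilon\Big((\mathbb E|U|^2)^{1/2}+(\mathbb E_0|U|^2)^{1/2}\Big).\tag{3.1}$$

**Point 1: Moduli.** Taking $U=|y_k|^2$ gives
$$\big(|\theta_k|-|\theta_k^0|\big)^2\le\big||\theta_k|^2-|\theta_k^0|^2\big|\lesssim\epsilon.\tag{3.2}$$
We use this for $|k|\le\epsilon^{-1/3}$ and the Sobolev bound for the other frequencies. This yields
$$\sum_k\big(|\theta_k|-|\theta_k^0|\big)^2\lesssim\epsilon^{2/3}.\tag{3.3}$$

**Point 2: Phases.** For a word $m$, write $y^m=\prod_{m_k>0}y_k^{m_k}\prod_{m_k<0}\bar y_k^{|m_k|}$, and define $\theta^m$ in the same way. For $\xi\sim\mathcal N_{\mathbb C}(0,1)$ we have $\mathbb E(z+\xi)^r=z^r$ and, by Minkowski's inequality, $\mathbb E|z+\xi|^{2r}\le r!(1+|z|)^{2r}$. Conditioning on the shift, we get
$$\mathbb Ey^m=\theta^m\hat g(v(m)),\qquad(\mathbb E|y^m|^2)^{1/2}\le(1+R)^{|m|}\sqrt{|m|!}\lesssim|m|!.$$
Put $Q(m)=\theta^m/(\theta^0)^m$. Since $|(\theta^0)^m|\ge|m|!/\kappa(m)$, inequality (3.1) gives
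$$\big|Q(m)\hat g(v(m))-\hat g^0(v(m))\big|\lesssim\epsilon\,\kappa(m).\tag{3.4}$$

For $k\in S$, let $\phi_k$ be the argument of $\theta_k/\theta_k^0$, chosen arbitrarily if $\theta_k=0$. Then $\phi_1=0$ and $Q(m)=|Q(m)|e^{i\langle m,\phi\rangle}$. As $\hat g(0)=\hat g^0(0)=1$, (2.1) and (3.4) imply
$$|e^{i\langle m,\phi\rangle}-1|\lesssim\epsilon\,\kappa(m)\qquad\text{for every relation }m.\tag{3.5}$$

**Point 3: The template.** Summing (3.5) along a derivation gives $|e^{i\phi_k}-1|\lesssim\epsilon\Delta(k)$. Moreover,
$$|\theta_k-\theta_k^0|\le\big||\theta_k|-|\theta_k^0|\big|+|\theta_k^0|\,|e^{i\phi_k}-1|,$$
where the last term is absent if $k\notin S$. Together with (3.3), this gives $\|f-f^0\|\lesssim\epsilon^{1/3}+\epsilon t+E(t)$ for every $t\geq 1$. The choice $t=\epsilon^{-1/3}$ proves the first bound.

**Point 4: The shift law.** Let $t=\epsilon^{-1/b}$, so that $t\ge1/a_1=\kappa(e_1)$. For $1\le k<L(t)$, choose a word $m^k$ of value $k$ and cost at most $t$, and put $m^0=0$. Then
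$$m^k-ke_1=\sum_{j=1}^k(m^j-m^{j-1}-e_1).\tag{3.6}$$
By Lemma 3.1, this is a sum of at most $Ct$ relations of cost at most $t^9$. Hence $|e^{i\langle m^k,\phi\rangle}-1|\lesssim\epsilon t^{10}$.

Every letter $j$ of $m^k$ has $|\theta_j^0|\ge1/t$, so (3.2) gives $|\theta_j/\theta_j^0|=1+O(\epsilon t^2)$. Since $|m^k|\le t$ and $\epsilon t^3\le1$, it follows that $|Q(m^k)|=1+O(\epsilon t^3)$. Thus $Q(m^k)=1+O(\epsilon t^{10})$, and (3.4) gives $|\hat g(k)-\hat g^0(k)|\lesssim\epsilon t^{10}$. Finally,
$$\|g-g^0\|\lesssim\epsilon t^{11}+L(t)^{-\nu}\le t^{-\nu}+L(t)^{-\nu}\lesssim L(t)^{-\nu}.$$
This proves Theorem 2.1 i). ∎

### 3.3 Lower bounds

We need phases that nearly satisfy all cheap relations and still move the frequencies that have no cheap derivation. A linearisation would miss discrete ambiguities, such as a phase determined only modulo $\pi$. We use instead a product of nonnegative trigonometric polynomials, as in the proof of Kronecker's theorem by Bohr and Jessen [7].

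**Proposition 3.1.** *For all large $T$ there is $\phi\in\Theta$ such that*
$$|e^{i\langle m,\phi\rangle}-1|\le1/T\ \text{ for every relation with }\kappa(m)\le T,\qquad\text{and}\qquad\|f^\phi-f^0\|\ge E(T^7).$$

*Proof.* Let $\mathcal R$ be the set of these relations, let $N\le CT$ be its cardinality, and let $q=\lceil T^4\rceil$. Draw $\phi\in\Theta$ with density proportional to
$$\Psi(\phi)=\prod_{m\in\mathcal R}\Big(\frac{1+\cos\langle m,\phi\rangle}2\Big)^q=\prod_{m\in\mathcal R}\Big(1-\frac{|e^{i\langle m,\phi\rangle}-1|^2}4\Big)^q.$$

Each factor has nonnegative Fourier coefficients, and its constant term is at least $4^{-q}\binom{2q}q\ge(2q+1)^{-1}$. Hence $\int\Psi\ge(2q+1)^{-N}$. The first requirement therefore fails with probability at most
$$(2q+1)^Ne^{-q/(4T^2)}\le\exp(CT\log T-T^2/4),$$
which is less than $1/3$ for large $T$.

The frequencies of $\Psi$ are relations of the form $\sum_{m\in\mathcal R}z_mm$ with integers $|z_m|\le q$. Each is a sum of relations of total cost at most $qNT\le T^7$. Two relations define the same character of $\Theta$ only if they differ by a multiple of $e_1$, and then they are equal. The character $e^{i\phi_k}$ corresponds to the relation $e_k-ke_1$. Consequently, $\mathbb E\cos\phi_k=0$ whenever $\Delta(k)>T^7$.

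The variable
$$X=\sum_{\Delta(k)>T^7}|\theta_k^0|^2\,|e^{i\phi_k}-1|^2\le\|f^\phi-f^0\|^2$$
thus has mean $2E(T^7)^2$, and it is at most $4E(T^7)^2$. So $X\ge E(T^7)^2$ with probability at least $1/3$, and some $\phi$ meets both requirements. ∎

*Proof of Theorem 2.1 ii).*

**Point 1: Adjusting the shift law.** Let $\phi$ be given by Proposition 3.1, and let $t=T^{1/6}$. For each $k\ge1$ with $\Gamma(k)\le t$, choose a word $m^k$ of value $k$ and cost at most $t$. We take $m^k=ke_1$ whenever this word qualifies. Put $m^{-k}=-m^k$ and $m^0=0$, and define
$$\hat g(k)=e^{-i\langle m^k,\phi\rangle}\hat g^0(k)\ \text{ if }\Gamma(k)\le t,\qquad\hat g(k)=\hat g^0(k)\ \text{ otherwise.}$$
The function $g$ is real, has integral one, and has the same Sobolev norm as $g^0$.

Since $\phi_1=0$, the coefficients of $g$ and $g^0$ agree up to a frequency that tends to infinity with $T$. As $\sum|\hat g^0(k)|<\infty$, we get $\|g-g^0\|_\infty\to0$. So $g$ is positive, and belongs to $\mathfrak M_\nu$, for large $T$. If $g^0$ is uniform, then $g=g^0$.

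**Point 2: The template.** Let $m$ be a word of cost at most $t$ and of value $k$. Then $m-m^k$ is a relation of cost at most $t^6=T$, and so
$$|\hat g^0(k)-e^{i\langle m,\phi\rangle}\hat g(k)|\le|1-e^{i\langle m-m^k,\phi\rangle}|\le1/T.$$
Lemma 3.2 and Lemma 3.1 iii) now give
$$d_H(\mathbb P_{f^0,g^0},\mathbb P_{f^\phi,g})\lesssim(T^{-2}+t^{-1/2})^{1/4}\lesssim T^{-1/48}.\tag{3.7}$$
Take $T=\epsilon^{-49}$. By (2.2), $\omega_{\rm shape}(\epsilon)\gtrsim E(\epsilon^{-343})\ge E(\epsilon^{-b})$ for small $\epsilon$.

By (A.1) in the Appendix, the pair $((1-\epsilon/R)f^0,g^0)$ is also within Hellinger distance $\epsilon$. Hence $\omega_{\rm shape}(\epsilon)\gtrsim\epsilon\geq\epsilon^b$, and the first bound follows.

**Point 3: The shift law.** Let $t=\epsilon^{-b}$ and $k=L(t)$, and set $g(x)=g^0(x)+\eta k^{-\nu}\cos(2\pi kx)$. For a small fixed $\eta$, this is a density in $\mathfrak M_\nu$. In Lemma 3.2 with $\phi=0$, only the words of value $\pm k$ contribute, and they all cost more than $t$. The Hellinger distance is thus at most $Ct^{-1/8}\le\epsilon$, while $\|g-g^0\|\asymp k^{-\nu}$. ∎

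### 3.4 Posterior contraction

**Lemma 3.3.** *Let $\Pi$ be thick and let $\epsilon_n=n^{-1/(3\beta+7)}$. The expected posterior mass of $\{d_H(\mathbb P_{f,g},\mathbb P_{f^0,g^0})>\epsilon_n\}$ tends to zero, uniformly over $\mathcal F\times\mathfrak G$.*

*Proof of Theorem 2.2.* Part i) follows from Lemma 3.3 and the bounds of Section 3.2, which were proved for the $L^2$ distance.

For part ii), apply Theorem 2.1 ii) with $\epsilon=1/n$. The laws of the two samples are within total variation distance $\sqrt n\,\epsilon=n^{-1/2}$. Any test between them therefore has an error probability of at least $1/3$ for large $n$. Apply this to the test that selects the parameter nearest to the estimator. ∎

## 4. Polynomial rates and examples

### 4.1 Proof of Theorem 2.3

We first check that $f^0$ is derivable if and only if $\rho(t)\lesssim t^{-c}$ for some $c>0$. If $\Delta(k)\le a_k^{-B}$ and $t\ge2^B$, then $\Delta(k)>t$ forces $|\theta_k^0|=a_k<t^{-1/B}$. Hence
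$$E(t)^2\le2R\,t^{-1/B}.\tag{4.1}$$
The converse follows from $a_k\le E(\Delta(k)/2)$, which holds whenever $\Delta(k)\ge2$. Multiplicative constants can be absorbed in $B$ because $a_k\le1/2$.

Theorem 2.1 now gives the equivalence of i) and ii), and Theorem 2.2 shows that i) implies iii). A draw from the posterior is a randomised estimator, so iii) implies iv).

Assume iv) for an estimator $\tilde f_n$. By countable subadditivity, there are $c>0$, $n_0$ and a set $\mathcal A\subset\Theta$ of positive measure such that
$$\mathbb P_{f^\psi,1}^{\otimes n}\big(d_F(\tilde f_n,f^\psi)\le n^{-c}\big)\ge3/4\qquad\text{for all }\psi\in\mathcal A,\ n\ge n_0.$$
By the Steinhaus–Weil theorem, $\mathcal A-\mathcal A$ contains a neighbourhood of $0$ in $\Theta$.

The phases $\phi$ of Proposition 3.1 tend to $0$ in $\Theta$ as $T\to\infty$, because each relation $e_k-ke_1$ eventually costs less than $T$. So for large $T$ there is $\psi$ such that $\psi$ and $\psi+\phi$ both belong to $\mathcal A$.

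The bound (3.7) depends only on the moduli, so it applies to $f^\psi$ and $f^{\psi+\phi}$ with uniform shifts. For $n=\lfloor T^{1/25}\rfloor$, the total variation distance between the two samples tends to zero. The two events of probability at least $3/4$ must then intersect. With (2.2), this gives
$$E(T^7)\lesssim d_F(f^\psi,f^{\psi+\phi})\le2n^{-c}.$$
Hence $E$ decays polynomially, and $f^0$ is derivable. ∎

### 4.2 Proof of Theorem 2.4

Accessibility is equivalent to $L(t)\gtrsim t^c$ for some $c>0$. So i) and ii) are equivalent by Theorem 2.1.

For the rest we use the *reduced cost* $\kappa_0(m)=\prod_ka_k^{-|m_k|}$ and $\Gamma_0(k)=\min_{v(m)=k}\kappa_0(m)$. We have $2^{|m|}\le\kappa_0(m)$, $\Gamma_0\le\Gamma$ and $\Gamma_0(k+l)\le\Gamma_0(k)\Gamma_0(l)$.

**Point 1: If $\Gamma_0(k)\le(2k)^B$ for all $k\geq 1$, then a whole neighbourhood is accessible.** Let $m$ attain $\Gamma_0(k)$. Then $0$ is not a letter of $m$. Let $j$ be a letter and let $1\le u\le|m_j|$. Replacing $u$ copies of $j$ by another word of the same value cannot lower the reduced cost, so
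$$a_j^{-u}\le\Gamma_0(uj)\le(2u|j|)^B.$$
The case $u=1$ gives $a_j\ge(2|j|)^{-B}$. Since $|j|\le R/a_j$ and $a_j\le1/2$, the case $u\ge B$ gives $2^{u-B}\le(2Ru)^B$. So $|m_j|\le u_0$ for a constant $u_0$.

By the multinomial theorem,
$$|m|!\le\Big(\sum_ja_j\Big)^{|m|}\kappa_0(m)\prod_j|m_j|!\le(2Ru_0)^{|m|}\kappa_0(m)\le\kappa_0(m)^C.$$
Now let $f$ satisfy $|\theta_j-\theta_j^0|\le\eta(1+|j|)^{-B}$ for all $j$, with $\eta\le\min(2^{-B-1},a_1/2)$. Then $a_j(f)\ge a_j/2$ for $j=1$ and for every letter $j$ of $m$. The cost of $m$ for the template $f$ is therefore at most $|m|!\,2^{|m|}\kappa_0(m)\le(2k)^{B'}$, where $B'$ does not depend on $f$.

**Point 2: Accessible templates are derivable.** Let $m^j$ attain $\Gamma(j)$ for $j\geq 0$, and put $m^{-j}=-m^j$. For $k\in S$, write
$$e_k-ke_1=(e_k-m^k)+(m^k-ke_1),$$
and expand the last term by (3.6) or its opposite. Lemma 3.1 i) gives $\Delta(k)\le C(1+|k|)^Ca_k^{-3}\le a_k^{-B''}$.

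By Point 1, the same $B''$ works on a smooth neighbourhood. This proves that i) implies iii). The uniform contraction follows from (4.1) and Theorem 2.2 i).

**Point 3: Frequencies that are hard to reach.** Suppose that $f^0$ is not accessible. By Point 1, $\Gamma_0$ is not polynomially bounded.

The same is true of any template $f'$ obtained by changing finitely many coefficients of index at least $2$. Indeed, replacing each changed $e_j$ by $je_1$ turns a word for $f'$ into a word for $f^0$ of the same value, and raises the reduced cost at most to a fixed power.

For such an $f'$ and every integer $M$, infinitely many $k\geq 1$ satisfy
$$\Gamma_0(uk)>k^M\qquad\text{for }u=1,\dots,M.\tag{4.2}$$
Otherwise, submultiplicativity would give $\Gamma_0(M!\,k+r)\le a_1^{-r}k^{M\cdot M!}$ for all large $k$ and $0\le r<M!$, which is a polynomial bound.

**Point 4: A non-derivable perturbation.** Fix a smooth neighbourhood, with $p\ge2$ an integer, and set $f_p=f^0$. For $l>p$, choose $k_l$ satisfying (4.2) for $f_{l-1}$ with $M=l^2$. We take $k_{p+1}$ large and then $k_l>k_{l-1}^{l^2}$. Define $f_l$ by setting the coefficient of index $k_l$ equal to $k_l^{-l}$.

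By (4.2) with $u=1$, the old coefficient had modulus less than $k_l^{-l^2}$. The change is thus at most $2k_l^{-l}$. If $k_{p+1}$ is large enough, the limit $f$ lies in the given neighbourhood, and $f-f^0\in C^\infty$.

Let $k=k_l$, and suppose that $\Delta(k)\le a_k^{-l}=k^{l^2}$ for the template $f$. Some relation $m$ of the derivation has $m_k\ne0$, and $\kappa_0(m)\le k^{l^2}$. This forces $|m_k|\le l$ and excludes all letters $k_{l'}$ with $l'>l$. So $m-m_ke_k$ is a word for $f_{l-1}$, of value $-m_kk$ and of reduced cost at most $k^{l^2}$. This contradicts (4.2). Since $l$ is arbitrary, $f$ is not derivable. ∎

### 4.3 Proof of Proposition 2.1

(a) The set $S$ is finite, so $f^0$ is derivable. A word of value $k$ has length at least $ck$, and $ke_1$ is such a word. Thus $\log\Gamma(k)\asymp k\log k$ for large $k$, and $L(t)\asymp\log t/\log\log t$.

(b) The relations $e_j-e_{j-1}-e_1$ and $e_j+e_{-j}$ give $\Delta(k)\le C|k|e^{C|k|^\gamma}\le a_k^{-B}$ for $k\neq0$. A word of value $k\geq 1$ satisfies $\sum_j|m_j||j|^\gamma\ge k^\gamma$, with equality for $e_k$. Hence $\log\Gamma(k)\asymp k^\gamma$ and $L(t)\asymp(\log t)^{1/\gamma}$.

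In the remaining cases, it suffices to check accessibility.

(c) For some $r$, the numbers $(2\pi ij)^r\theta_j^0$ are the Fourier coefficients of a finite measure $\mu$ with an atom. As in Wiener's lemma, dominated convergence shows that
$$\frac1N\sum_{j=k}^{k+N-1}|\hat\mu(j)|^2\longrightarrow\sum_x|\mu(\{x\})|^2>0\qquad(N\to\infty),$$
uniformly in $k$. So for a fixed $N$ and every $k\geq 1$, some $j\in[k,k+N)$ has $|\theta_j^0|\gtrsim j^{-r}$. The word $e_j-(j-k)e_1$ has value $k$ and polynomial cost.

(d) We have $\mathbb P(|\theta_k|\le k^{-\gamma-1})\le k^{-2}$. By the Borel–Cantelli lemma, $\Gamma(k)\le k^{\gamma+1}$ for all large $k$, almost surely.

(e) Every positive integer is a sum of at most four nonzero squares.

Finally, a $C^\infty$ template has $\sum a_k^\eta<\infty$ for every $\eta>0$. By Lemma 3.1 ii) it is not accessible, and Theorem 2.4 applies. ∎

### 4.4 Proof of Theorem 2.5

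Lemma 3.1 ii) shows that $f_\alpha$ is not accessible. Let $k_j=\lfloor\alpha^j\rfloor$. These integers are distinct, and $k_0=1$. We identify the word $\sum_im_ie_{k_i}$ with the polynomial $P=\sum_im_iX^i$, and still write $|P|$ for its length. Then
$$|v(P)-P(\alpha)|\le|P|,\qquad\kappa(P)=|P|!\ \alpha^{\sum_i(2i+1)|m_i|},\tag{4.3}$$
and the relation to be derived at frequency $k_j$ is $X^j-k_j$.

**Point 1: Sufficiency.** Let $Q=X^d+\sum_{l<d}q_lX^l$ be an integer polynomial vanishing at $\alpha$. For $j\ge d$, the relation $P_j=X^{j-d}Q-v(X^{j-d}Q)$ has length at most $2|Q|$ by (4.3). Its cost is thus at most $C^j$. Moreover,
$$X^j-k_j=P_j-\sum_{l<d}q_l\,(X^{j-d+l}-k_{j-d+l}).$$
Hence $\Delta(k_j)\le C^j+|Q|\max_{i<j}\Delta(k_i)$. So $\Delta(k_j)$ grows at most exponentially in $j$, and $f_\alpha$ is derivable.

**Point 2: Necessity.** If $f_\alpha$ is derivable, there is $B$ such that, for each $j\geq 1$, $X^j-k_j$ is a sum of relations $P$ with $\sum_i(2i+1)|m_i|\le Bj$. Such a $P$ has $|P(\alpha)|\le|P|\le Bj$. It also has at most $B$ monomials of degree at least $j/2$, counted with multiplicity.

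We claim that, for large $j$, every such $P$ splits into integer polynomials as
$$P=P'+P'',\qquad\deg P'<j,\qquad P''(\alpha)=0.$$
Suppose that this fails along a sequence $j\to\infty$. Consider the monomials of degree at least $j/2$. After extracting a subsequence, we may assume that:

- their number and their signs are constant;
- the difference between any two of their degrees, and between any of these degrees and $j$, is constant or tends to $\pm\infty$.

Group the monomials with constant differences into blocks $X^uQ$, where each $Q$ is a fixed polynomial. Call a block *high* if $u-j$ is bounded below.

If all high blocks vanish at $\alpha$, their sum can serve as $P''$ for large $j$, contrary to our assumption. So let $X^uQ$ be the highest block with $Q(\alpha)\ne0$. It is a high block, and
$$P(\alpha)=\alpha^u\big(Q(\alpha)+o(1)\big)+O(j\alpha^{j/2}).$$
Hence $|P(\alpha)|\gtrsim\alpha^j$, which contradicts $|P(\alpha)|\le Bj$. This proves the claim.

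For large $j$, summing over the derivation shows that $X^j-k_j-\sum P'$ vanishes at $\alpha$. It is a monic integer polynomial, so $\alpha$ is an algebraic integer. ∎

## 5. Proof of Theorem 2.6

Kakarala [13] used Tannaka–Krein duality to prove that the bispectrum identifies templates with invertible Fourier matrices. We give a quantitative version of that idea. The Fourier matrices are replaced by nonlinear equivariant maps, which exist for every template with trivial stabiliser.

**Point 1: The linear problem.** Let $\mathcal K$ be the operator on $L^2(G)$ with kernel $e^{\langle\tau f^0,\tau'f^0\rangle}$. Let $p_x=e^{\langle Y,x\rangle-\|x\|^2/2}$ be the density of $x+\xi$ with respect to pure noise. In $L^2$ of the noise law, $\langle p_x,p_{x'}\rangle=e^{\langle x,x'\rangle}$, and so
$$\langle u,\mathcal Ku\rangle=\Big\|\int u(\tau)\,p_{\tau f^0}\,d\tau\Big\|_2^2.\tag{5.1}$$
If (5.1) vanishes, then $u$ is orthogonal to all functions $\tau\mapsto e^{\langle\tau f^0,x\rangle}$. These span an algebra that separates the points of $G$, so $u=0$. Thus $\mathcal K$ is positive and injective.

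The operator $\mathcal K$ is the integral of the right regular representation against $e^{\langle f^0,\tau f^0\rangle}d\tau$. It preserves $V_\ell$, which has the same irreducible constituents as $\pi_\ell$. Its smallest eigenvalue on $V_\ell$ is therefore $\lambda_\ell$, and $\lambda_\ell>0$. Its trace is $e^{\|f^0\|^2}$, and $\dim V_\ell>\ell$ because $G$ is infinite. Hence $L_G(t)\to\infty$ and $L_G(t)\lesssim t$.

To prove ii), let $t=\epsilon^{-b}$ with $b\ge4$, and let $\ell=L_G(t)$. Let $u\in V_\ell$ be a unit eigenfunction for $\lambda_\ell$. For small $\epsilon$ it is orthogonal to the constants, whose eigenvalue is at least $e^{-R^2}$. Since $V_\ell$ is translation invariant, $\|u\|_\infty^2\le\dim V_\ell\lesssim\ell^{2\nu}$. So $g=1+\eta\ell^{-\nu}u$ gives an admissible pair for a small fixed $\eta$. By (5.1), $d_H(\mathbb P_{f^0,g},\mathbb P_{f^0,1})^4\le\lambda_\ell\le\epsilon^4$. This proves ii).

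**Point 2: Invariants.** Now let $b=d/2+4+\max(s,\nu)$, and set
$$t=\epsilon^{-1/b},\qquad\ell=L_G(t)-1,\qquad\delta=\epsilon t^3.$$
Then $\ell\delta\to0$, and $\|K_j^{-1}\|\le t$ for $1\le j\le\ell$. Define
$$\Phi_j(x)=\Big(\int e^{\langle x,\tau f^0\rangle}\pi_j(\tau)\,d\tau\Big)K_j^{-1}.$$
These maps satisfy $\Phi_j(\gamma x)=\pi_j(\gamma)\Phi_j(x)$ and $\Phi_j(f^0)=I$. Put $M_j=\Phi_j(f)$.

Let $\|h\|\le3R$ and $\|h'\|\le1$. When $Y=x+\xi$, the statistics $p_h$ and $p_h\langle Y-h,h'\rangle$ have means $e^{\langle x,h\rangle}$ and $e^{\langle x,h\rangle}\langle x,h'\rangle$. Their second moments are bounded for $\|x\|\le R$. By (3.1), the means of these two functions of the signal $x$ differ by $O(\epsilon)$ under the two pairs.

Let $J$ be an equivariant linear contraction from $H$ into the space of $\pi_\ell$, and let $z$ be an invariant unit vector of $\pi_j$. Consider
$$\Phi_j^{\top}\Phi_j,\qquad\Phi_{j+1}^\top(\Phi_j\otimes\Phi_1),\qquad\Phi_j^\top z,\qquad\Phi_\ell(x)^\top Jx,\qquad\Phi_\ell,$$
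with all indices at most $\ell$. Tested against unit vectors, each of these is an integral of the two types of functions above, with total weight at most $t^3$. The first four are $G$-invariant, so their means equal their values at the template. In operator norm, we obtain
$$M_j^\top M_j=I+O(\delta),\qquad M_{j+1}^\top(M_j\otimes M_1)=I+O(\delta),\qquad M_j^\top z=z+O(\delta),\tag{5.2}$$
$$M_\ell^\top Jf=Jf^0+O(\delta),\qquad\Big(\int g\,\pi_\ell\Big)M_\ell=\int g^0\pi_\ell+O(\delta).\tag{5.3}$$
The first two identities give $M_{j+1}=M_j\otimes M_1+O(\delta)$. By induction, $M_j=M_1^{\otimes j}+O(j\delta)$.

**Point 3: Alignment.** The group $\pi_1(G)$ is the common stabiliser in $O(p+1)$ of finitely many invariant tensors $z_1,\dots,z_r$. Indeed, invariant polynomials separate its cosets, and a decreasing sequence of compact Lie groups is stationary. The orders of these tensors are at most $\ell$ for small $\epsilon$.

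By (5.2), $M_1$ is within $O(\delta)$ of an orthogonal matrix that moves each $z_i$ by $O(\delta)$. The orbit map of $(z_1,\dots,z_r)$ is a smooth embedding of the compact manifold $O(p+1)/\pi_1(G)$, so its inverse is Lipschitz. Hence $M_1=\pi_1(\gamma)+O(\delta)$ for some $\gamma\in G$.

Replace $(f,g)$ by the equivalent pair with template $\gamma^{-1}f$. Then $M_1=I+O(\delta)$ and $M_\ell=I+O(\ell\delta)$. By (5.3),
$$\|J(f-f^0)\|+\Big\|\int(g-g^0)\,\pi_\ell\Big\|\lesssim\ell\delta.\tag{5.4}$$

**Point 4: Conclusion.** Let $h$ be the projection of $f-f^0$ on $H_\ell$. The map $x\mapsto(\tau\mapsto\langle x,\tau h\rangle)$ embeds the span of the orbit of $h$ in $V_\ell$. This span is thus an orthogonal sum of at most $\dim V_\ell$ irreducible subspaces, each of which occurs in $\pi_\ell$. Take for $J$ the projection on one of them, followed by an isometric embedding. Then (5.4) gives $\|h\|\lesssim\ell^{d/2+1}\delta$.

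The projection of $g-g^0$ on $V_\ell$ is $\int(g-g^0)(\tau)D(\tau^{-1}\cdot)\,d\tau$, where $D$ is the reproducing kernel of $V_\ell$ at the identity and $\|D\|^2=\dim V_\ell$. The left regular representation on $V_\ell$ has the same constituents as $\pi_\ell$. So (5.4) bounds this projection by $C\ell^{d/2+1}\delta$ as well.

Finally, $\ell^{d/2+1}\delta\lesssim\epsilon t^{d/2+4}=t^{-\max(s,\nu)}\lesssim\ell^{-\max(s,\nu)}$. Adding the approximation errors $2R\ell^{-s}$ and $2A\ell^{-\nu}$ proves i). ∎

## 6. Concluding remarks

When the shift law is unknown and regular, the difficulty of the SIM is governed by the power spectrum of the template. Recovering the shift law requires cheap words for all frequencies. Recovering the template requires cheap derivations for the frequencies that carry its energy. The conjecture of [8] holds exactly at the derivable templates, and it holds throughout a smooth neighbourhood exactly at the accessible ones.

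Several questions are not answered here. Our bounds do not give the best exponent in the polynomial cases. The lower bounds use the positivity of $g^0$, and a shift law that vanishes on an interval may allow faster rates. We have not studied computation: for a general spectrum, finding the phases is a problem of simultaneous Diophantine approximation. Finally, Theorem 2.6 gives only a sufficient condition for recovering the template on a non-abelian group, and it would be interesting to find the analogue of $\Delta$ there.

## Appendix A. Tools for the proof of Theorem 2.1 and Theorem 2.2

### A.1 Estimates on costs

*Proof of Lemma 3.1.* i) The first inequality holds because $a_k\le1/2$. For the second, use
$$|m+m'+m''|!\le3^{|m|+|m'|+|m''|}\,|m|!\,|m'|!\,|m''|!\qquad\text{and}\qquad3^{|m|}\le\kappa(m)^2.$$

ii) Grouping words by length gives
$$\sum_m\kappa(m)^{-\eta}\le\sum_{r\ge0}\frac{(2\sum_ka_k^\eta)^r}{(r!)^\eta}.$$
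The number of words of cost at most $t$ is at most $t^\eta$ times this sum. For $\eta=1$ the sum is at most $e^{4R}$. These words take all the values $0,\dots,L(t)-1$, which bounds $L(t)$.

iii) For $x\geq 0$ we have $I_r(2x)=\sum_j\frac{x^{2j+r}}{j!(j+r)!}\le e^{2x}x^r/r!$. Let $u_k=|\theta_k^0|^2a_k^{-1/2}$, so that $\sum_{k\in S}u_k\le C$. By the multinomial theorem,
$$\sum_mw(m)\kappa(m)^{1/2}\le e^{2R^2}\sum_{r\ge0}\sqrt{r!}\sum_{|m|=r}\prod_k\frac{u_k^{|m_k|}}{|m_k|!}\le e^{2R^2}\sum_{r\ge0}\frac{(2\sum_ku_k)^r}{\sqrt{r!}}\le C.$$
Both claims follow. ∎

### A.2 Hellinger distance between mixtures

*Proof of Lemma 3.2.* Let $p_{f,g}$ be the density of $\mathbb P_{f,g}$ with respect to pure noise. It is a mixture of the functions $\exp(2\Re\langle y,x\rangle-\|x\|^2)$, where $x$ runs over the translates of $f$. Under pure noise, two such functions have inner product $\exp(2\Re\langle x,x'\rangle)$. Therefore
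$$\langle p_{f^0,g^0},p_{f^\phi,g}\rangle=\iint\exp\Big(2\sum_k|\theta_k^0|^2\cos\big(\phi_k+2\pi k(\tau-\tau')\big)\Big)\,dg^0(\tau)\,dg(\tau').$$
Expand each factor with $e^{x\cos u}=\sum_{r\in\mathbb Z}I_{|r|}(x)e^{iru}$. The expansion converges absolutely by Lemma 3.1 iii), and gives
$$\langle p_{f^0,g^0},p_{f^\phi,g}\rangle=\sum_mw(m)\,e^{i\langle m,\phi\rangle}\,\overline{\hat g^0(v(m))}\,\hat g(v(m)).$$
The two squared norms are computed in the same way. The sum in the lemma therefore equals $\|p_{f^0,g^0}-p_{f^\phi,g}\|_2^2$. We conclude with $d_H^2\le\|p-p'\|_1\le\|p-p'\|_2$, which holds because the reference measure is a probability. ∎

### A.3 Contraction in Hellinger distance

*Proof of Lemma 3.3.* By joint convexity of the Kullback–Leibler divergence, every coupling $(\tau,\tau')$ of $g$ and $g'$ satisfies
$$d_H^2(\mathbb P_{f,g},\mathbb P_{f',g'})\le d_{KL}(\mathbb P_{f,g},\mathbb P_{f',g'})\le\mathbb E\|f(\cdot-\tau)-f'(\cdot-\tau')\|^2.\tag{A.1}$$
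On $\mathcal F$, an optimal coupling bounds this by $C(\|f-f'\|+d_W(g,g'))$. The Hellinger entropy of the model is thus $O(\epsilon^{-4})$.

We use the Le Cam–Birgé tests [12, Theorem 7.1]. If the $\epsilon/2$-packing number of the model is $D$, there is a test with type I error at most $De^{-Kn\epsilon^2}/(1-e^{-Kn\epsilon^2})$. Its type II error is at most $e^{-Kn\epsilon^2}$ outside the Hellinger ball of radius $\epsilon$. Here $K>0$ is universal. For $\epsilon=\epsilon_n$ the type I error tends to zero, since $\epsilon_n^{-4}=o(n\epsilon_n^2)$.

Let $\Lambda_n$ be the likelihood ratio of the sample with respect to the truth. Let $\mathcal U$ be the neighbourhood of $(f^0,g^0)$ in the definition of thickness, with $\delta=\epsilon_n^3$. On $\mathcal U$,
$$\mathbb E_0(-\log\Lambda_n)_+\le n\,d_{KL}(\mathbb P_{f^0,g^0},\mathbb P_{f,g})+1\le Cn\epsilon_n^3+1.$$
By Jensen's and Markov's inequalities, $\int\Lambda_nd\Pi\ge\Pi(\mathcal U)e^{-Kn\epsilon_n^2/2}$ outside an event of probability $O(\epsilon_n+1/(n\epsilon_n^2))$.

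The expected posterior mass outside the Hellinger ball is therefore at most
$$o(1)+\exp\big(\epsilon_n^{-3\beta}-Kn\epsilon_n^2/2\big).$$
This tends to zero, and all the bounds are uniform in $(f^0,g^0)$. ∎
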